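# Learning What to Balance: Learnable Widths and the Excess Variance of Sequential Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-arm experiment, the precision of the difference in means is governed by the imbalance of one unknown function, the average $m$ of the two centered outcome regressions. We ask how fast the oracle variance can be approached when assignments may depend on all earlier outcomes and any unbiased estimator may be used. We answer this for bounded outcomes, a known covariate distribution, and any model for $m$ that is closed under halving. Up to absolute constants, a logarithmic factor in the sample size $n$, and an additive term $(\log n)/n$, the minimax excess variance is the average of the first $n$ *learnable widths* of the model. The $k$th width is the error with which a linear smoother of complexity $k$, chosen from pilot data, can reproduce $m$. The upper bound is attained by the unadjusted difference in means under a design that inspects outcomes once. The lower bound extracts the smoothers from an arbitrary adaptive procedure.

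The widths can be far smaller than the risk of estimating $m$. Let $m$ be an $s$-smooth function of $d$ unknown coordinates among $p$ independent uniform covariates, where $n\le p\le n^A$ and $s,d,A$ are fixed. The optimal rate is then $n^{-\min\{4s/(4s+d),\,2s/d\}}$ up to logarithms. No outcome-blind design improves on $n^{-2s/(2s+d)}$, whatever unbiased adjustment follows it.

*Keywords:* Difference-in-means estimator; response-adaptive allocation; minimax theory; second-order efficiency; linear smoother.

## 1 Introduction

Covariate-adaptive randomization moves the work of variance reduction from the analysis into the design. Ma et al. (2024) showed that the difference in means reaches the bound $V^*$ of Hahn (1998) once a particular function $m$ of the covariates is balanced. Zhang, Ma and Xin (2026) call this function ACCEPO. They estimate it in a first stage and balance the fitted score in a second. Their asymptotic variance exceeds $V^*$ by four times the squared distance between $m$ and a multiple of that score.

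The loss is therefore the error of learning $m$, just as in covariate adjustment. This raises three questions. Is a score the right thing to learn? Can the use of outcomes in the design achieve something that adjustment cannot? What limits a design that keeps learning throughout the trial and is followed by an arbitrary analysis?

We answer these questions in terms of the excess variance $n\operatorname{Var}(\widetilde\tau)-V^*$ of unbiased estimators $\widetilde\tau$. Outcomes are bounded throughout. The covariate distribution is known, except in Section 5.2. The paper makes three contributions.

1. **Methodologically,** we give a two-stage design that learns a sequence of linear smoothers. A unit that arrives with $k$ units still to come has its imbalance corrected through a smoother of complexity about $k/\log n$. For any learners, the difference in means over both stages is exactly unbiased, and its excess variance has a finite-sample bound in terms of the smoothers' residuals (Theorem 4.1).

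2. **Theoretically,** we prove a converse. Every sequential design with every unbiased estimator can be turned into learners of such smoothers, with residuals controlled by its excess variance (Theorem 4.2). For every model closed under halving, this determines the minimax excess variance up to constants, a logarithmic factor in the sample size, and an additive $(\log n)/n$ (Theorem 4.3). In the same sense, the answer lies between the risk of estimating $m$ and the square of that risk.

3. **As an application,** we find the exact exponent when $m$ is a smooth function of a fixed number of unknown coordinates, among at least $n$ and at most polynomially many independent uniform covariates (Theorem 5.1). For $s\ge d/4$ it is the exponent of nonparametric *testing*, because the design only needs to detect which covariates matter. Outcome-blind designs with arbitrary unbiased adjustment are polynomially slower, and so is the residual of any learned scalar score.

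Three lines of work are closest to ours. Cytrynbaum (2026) develops a minimax theory of excess variance for outcome-blind designs and unadjusted estimation, building on Kallus (2018) and Harshaw et al. (2024). He obtains the rate $n^{-2s/d}$ for rough functions of $d$ given covariates. We allow outcome feedback and adjustment, and treat general models.

Li and Simchi-Levi (2026) prove efficiency bounds for unbiased estimators in sequential experiments. They bound the second-order term by nuisance estimation rates and exhibit subfamilies on which these rates cannot be improved. We characterize the second-order term relative to $V^*$ model by model, and find that it can be much smaller than the estimation rate.

Finally, Kapelner and Krieger (2023) and Guo, Liu and Xia (2024) use accumulating outcomes to decide which covariates to balance. Our results quantify the most that such feedback can achieve.

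Section 2 introduces the model and the widths, and Section 3 gives the design. Section 4 contains the main theorems. Section 5 treats unknown relevant covariates and an unknown covariate distribution, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

Units $(X_i,Y_i(0),Y_i(1))$ are independent draws from a law $Q$. Unit $i$ receives $T_i\in\{0,1\}$, and we observe $Y_i=Y_i(T_i)$. Put $Z_i=2T_i-1$. The target is $\tau=E\{Y(1)-Y(0)\}$. Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the conditional mean and variance of $Y(a)$, and define
$$
\mu=\frac{\mu_0+\mu_1}2,\qquad m=\mu-E\mu(X),\qquad \Delta_n(h)=\sum_{i=1}^nZ_ih(X_i),
$$
$$
V^*=2E\sigma_0^2(X)+2E\sigma_1^2(X)+\operatorname{Var}\{\mu_1(X)-\mu_0(X)\}.
$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, where $P$ is the law of $X$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. The constants $C_0,C_1,C_2$ are absolute and sufficiently large.

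**Assumption 1.** $|Y(0)|\le1$ and $|Y(1)|\le1$, and $P$ is known.

In particular, $\|m\|\le1$ and $\|m\|_\infty\le2$.

**Assumption 2.** The model $\mathcal Q$ is the nonempty set of all laws that satisfy Assumption 1 and have $m\in\mathcal F$. The class $\mathcal F$ contains $m/2$ whenever it contains $m$.

Treatment effect heterogeneity and the error distribution are otherwise unrestricted. The covariate space, $P$ and $\mathcal F$ may all change with the sample size.

A design is *sequential* if $Z_t=z_t(X_t)$, where the rule $z_t$ is determined by a random seed and $(X_i,Z_i,Y_i)_{i<t}$. It is *outcome-blind* if the assignments are determined by a seed and all $n$ covariate vectors. A *procedure* is a design together with an estimator $\widetilde\tau$ that is unbiased at every $Q\in\mathcal Q$. Examples include cross-fitted augmented weighting under simple randomization and its martingale version under adaptive allocation. The excess variance of a procedure is
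$$
\mathcal V_n(Q)=n\operatorname{Var}_Q(\widetilde\tau)-V^*(Q).
$$
Let $\mathcal V_n^{\rm seq}$ and $\mathcal V_n^{\rm blind}$ be the infima of $\sup_{Q\in\mathcal Q}\mathcal V_n(Q)$ over procedures with sequential and outcome-blind designs, respectively.

The following proposition identifies the remainder in the Cramér–Rao inequality; compare Li and Simchi-Levi (2026, Theorem 1). It shows that any unbiased analysis amounts to a prediction of the imbalance.

**Proposition 2.1.** *Let Assumptions 1 and 2 hold, and let $Q\in\mathcal Q$ satisfy $Y(0)=Y(1)$. Every procedure with a sequential or outcome-blind design satisfies*
$$
\mathcal V_n(Q)=\frac4nE\{\Delta_n(\mu)-G\}^2,\qquad G=\sum_{i=1}^nZ_iY_i-\frac n2\widetilde\tau .
$$

We now define what the first stage should learn. For $k\ge0$, let $\mathcal B_k$ be the set of measurable kernels $B$ with
$$
\sup_{x,y}|B(x,y)|\le k,\qquad \sup_x\|B(x,\cdot)\|^2\le k .
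$$
We call $B$ a *smoother of complexity $k$* and write $Bh(y)=\int B(x,y)h(x)P(dx)$. Its squared Hilbert–Schmidt norm is at most $k$. For example, $\mathcal B_k$ contains the projection onto any orthonormal features with $\sup_x\sum_j\phi_j^2(x)\le k$. Averaging within $k$ equally likely strata is one such projection.

A *pilot observation* is a pair $(X,Y(T))$, where $T$ is an independent fair coin. Its regression function is $\mu$. The $k$th *learnable width* of the model is
$$
w_k(M)=\inf_{\widehat B}\sup_{Q\in\mathcal Q}E\|m-\widehat Bm\|^2 .
$$
The infimum is over possibly randomized learners that map $M$ independent pilot observations to $\widehat B\in\mathcal B_k$. This is a statistical analogue of the linear widths of approximation theory (Pinkus 1985). The learner never has to estimate $\widehat Bm$. It only has to choose an operator that nearly fixes $m$.

The widths are nonincreasing in $k$ and at most one. For $n\ge2$, put
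$$
M_n=\lceil C_0n\log n\rceil,\qquad \Psi_n=\frac1n\sum_{k=0}^{n-1}w_k(M_n).
$$

## 3 Two-stage Randomization Framework

Let the total sample size be $N=6J$. Consecutive units form pairs, and the pairs are divided in advance into three folds of $J$ pairs each. Let $L$ be the largest integer with $2^{L+1}-1\le J$. Each fold consists of blocks $\ell=L,L-1,\ldots,0$, enrolled in that order. Block $\ell$ has $K_\ell$ pairs, where
$$
K_\ell=2^\ell\quad(\ell<L),\qquad K_L=J-2^L+1 .
$$
Thus $2^\ell\le K_\ell\le3\cdot2^\ell$ for every $\ell$, and $K_L>J/2$. Put $b=\lceil C_1\log N\rceil$ and $k_\ell=\lfloor2^\ell/b\rfloor$, so that $k_0=0$. Let $\operatorname{clip}_t$ denote projection onto $[-t,t]$.

Each block has a tilt function $u_\ell$. The first member of a pair is treated with probability $\{1+u_\ell(X)\}/2$, evaluated at its own covariates. The second member receives the other arm. No unit has to wait for a later one. The design runs as follows.

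(a) In the first stage, enroll block $L$ of all three folds with $u_L=0$.

(b) Observe the first stage outcomes. For each fold $f$, learn $B_\ell\in\mathcal B_{k_\ell}$, $0\le\ell\le L$, from the first stage data of fold $f+1$ (modulo 3). Use the same learning algorithms for all folds.

(c) When block $\ell$ of a fold is complete, form its innovation
$$
\xi_\ell(h)=\sum_{i\in\text{block }\ell}Z_ih(X_i)-K_\ell\operatorname{Cov}_P(u_\ell,h).
$$
If $\ell\ge1$, enroll the next block of that fold with
$$
u_{\ell-1}(x)=\operatorname{clip}_{1/2}\left\{-\frac{\xi_\ell(B_\ell(x,\cdot))}{K_{\ell-1}}\right\}.\tag{1}
$$

(d) Continue with (c) until all blocks are complete.

The arms have equal sizes. We use the difference in means over all units, $\widehat\tau=2N^{-1}\sum_{i=1}^NZ_iY_i$.

*Remark 3.1.* Linear feedback from imbalance to assignment probability appears in optimum-design biased coins (Atkinson 1982) and the self-balancing walk (Alweiss, Liu and Sawhney 2021). The folds are a form of cross-fitting, which Jin and Zubizarreta (2025) use to learn balancing features in observational studies. Here each block corrects the innovation of the previous one, including the first stage, and the smoothers become simpler as the trial ends.

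## 4 Theoretical Properties

Section 4.1 bounds the variance of the design for any choice of learners. Section 4.2 shows that no sequential procedure does substantially better in the worst case.

### 4.1 Properties with Arbitrary Learners

**Theorem 4.1.** *Under Assumption 1, the design of Section 3 has the following properties for any learners.*

*(i) The estimator $\widehat\tau$ is unbiased, and $\mathcal V_N(Q)=4N^{-1}E\Delta_N(m)^2$.*

*(ii) The excess variance satisfies*
$$
\mathcal V_N(Q)\le4\sum_{\ell=0}^L\frac{K_\ell}JE\|m-B_\ell m\|^2+\frac8N.\tag{2}
$$

*(iii) If $Q$ is fixed and the right side of (2) tends to zero, then $\sqrt N(\widehat\tau-\tau)$ converges in distribution to $\mathcal N(0,V^*)$.*

*Remark 4.1.* The extra variance in Zhang, Ma and Xin (2026) equals $4\|m-Bm\|^2$ for the rank-one kernel
$$
B(x,y)=\operatorname{sgn}\{\widehat m(x)\}\,\widehat m(y)\Big/\int|\widehat m|\,dP .
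$$
Bound (2) replaces this kernel by a sequence whose complexity ranges up to order $N/\log N$. If the $B_\ell$ are orthogonal projections, then $N\operatorname{Var}(\widehat\tau)\le V^*+4\|m\|^2+8/N$, however badly they are learned. This exceeds the value under complete randomization by at most $8/N$.

### 4.2 Optimality among Sequential Procedures

For $Q\in\mathcal Q$, define a law $Q^\circ$ as follows. Draw a pilot observation from $Q$, replace its outcome by zero with probability $1/2$, and use the result as both potential outcomes. The ACCEPO of $Q^\circ$ is $m/2$, so $Q^\circ\in\mathcal Q$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $n\ge2$. Consider any sequential design on $n$ units with any estimator that is unbiased on $\mathcal Q$. There are learners $\widehat B_k\in\mathcal B_k$, $0\le k<n$, based on $M_n$ pilot observations, such that for every $Q\in\mathcal Q$,*
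$$
\frac1n\sum_{k=0}^{n-1}E_Q\|m-\widehat B_km\|^2\le C\left\{\mathcal V_n(Q^\circ)+\frac{\log n}n\right\}.
$$

The learner simulates the given procedure and inserts a unit with covariate $y$ about $k$ steps before the end. The average reaction of the later assignment rules at $x$ is the main part of the kernel at $(x,y)$. The inserted unit needs no outcome, because outcomes under $Q^\circ$ are erased half the time anyway. Simulation from a finite pilot introduces noise, which we remove with the smoother already built for $k/2$.

Let $\mathcal V_N^{\rm two}$ be the infimum over learners of the worst-case excess variance of the design in Section 3. The two theorems together give our main result.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold. For every $n\ge2$ and every multiple $N$ of six with $N\ge C_2n\log n$,*
$$
\mathcal V_N^{\rm seq}\ \le\ \mathcal V_N^{\rm two}\ \le\ 24\Psi_n+\frac8N\ \le\ C\left(\mathcal V_n^{\rm seq}+\frac{\log n}n\right).
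$$
*The constants do not depend on $P$ or $\mathcal F$.*

The optimization over adaptive designs and estimators thus reduces to a learning problem with independent data. To compare it with ordinary regression, let $r(M)$ be the minimax risk $\inf_{\widehat m}\sup_{Q\in\mathcal Q}E\|\widehat m-m\|^2$ from $M$ pilot observations.

**Corollary 4.1.** *Under Assumptions 1 and 2, for $n\ge2$,*
$$
\tfrac18\,r(3M_n)^2\le\Psi_n\le2r(M_n)+C\frac{\log n}n .
$$

In the sense of Theorem 4.3, a design can therefore always match the regression rate and can at best square it.

## 5 Application and Extension

### 5.1 Unknown Relevant Covariates

Fix $s>0$, an integer $d\ge1$, and $A\ge1$. Let $P$ be uniform on $[0,1]^p$. Let $\mathcal F$ consist of the mean-zero functions that depend on at most $d$ coordinates and have Hölder norm of order $s$ at most one. Put
$$
\gamma=\min\left\{\frac{4s}{4s+d},\frac{2s}d\right\}.
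$$

**Theorem 5.1.** *Consider this model under Assumptions 1 and 2, with $N\le p\le N^A$. The following hold for all sufficiently large multiples $N$ of six, with constants depending only on $(s,d,A)$.*

*(i) The sequential and two-stage minimax values satisfy*
$$
c(N\log N)^{-\gamma}\le\mathcal V_N^{\rm seq}\le\mathcal V_N^{\rm two}\le C(N/\log N)^{-\gamma}.
$$

*(ii) Outcome-blind designs with arbitrary unbiased estimators satisfy $\mathcal V_N^{\rm blind}\ge cN^{-2s/(2s+d)}$.*

*(iii) Every score $\widehat m\in L_2(P)$ learned from $N$ simply randomized units satisfies*
$$
\sup_{Q\in\mathcal Q}E\min_{t\in\mathbb R}\|m-t\widehat m\|^2\ge cN^{-2s/(2s+d)}.
$$

Since $\gamma>2s/(2s+d)$, the gap is polynomial for every $s$ and $d$. Take a Lipschitz function of one unknown covariate. The unadjusted estimator achieves $N^{-4/5}$ up to logarithms. No combination of matching, rerandomization or other outcome-blind balancing with unbiased adjustment improves on $N^{-2/3}$, even with all covariates seen in advance. Part (iii) places the same barrier on the extra term in the asymptotic variance of Zhang, Ma and Xin (2026).

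The exponent $4s/(4s+d)$ is that of the squared detection radius in nonparametric testing (Ingster and Suslina 2003). Any signal above this radius reveals its coordinates, and the design can then balance it without estimating it.

### 5.2 Unknown Covariate Distribution

Rule (1) uses $P$. For learned feature maps, a version of the upper bound holds without it.

In step (b), let the learner return possibly empty feature vectors $\phi_\ell$ with $\sup_x|\phi_\ell(x)|^2\le k_\ell$, where $|\cdot|$ is the Euclidean norm. Let $V_\ell$ be spanned by the constant and the coordinates of $\phi_\ell$, and require $V_0\subseteq\cdots\subseteq V_L$. Let $S_\ell(h)$ be the imbalance of $h$ accumulated over blocks $L,\ldots,\ell$ of the fold. Replace (1) by
$$
u_{\ell-1}(x)=\operatorname{clip}_{1/2}\{-\phi_\ell(x)^\top S_\ell(\phi_\ell)/K_{\ell-1}\}.\tag{3}
$$
The features need only be roughly standardized. Let $\pi_N$ be the probability that, in a given fold, some matrix $\operatorname{Cov}_P(\phi_\ell)$ has an eigenvalue outside $[3/4,5/4]$.

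**Theorem 5.2.** *Suppose that $|Y(0)|,|Y(1)|\le1$, with $P$ arbitrary and unknown. Under rule (3) with feature maps as above, $\widehat\tau$ is unbiased and*
$$
\mathcal V_N(Q)\le C\left\{\sum_{\ell=0}^L\frac{K_\ell}JE\operatorname{dist}^2(m,V_\ell)+\frac1N+N\pi_N\right\},
$$
*where the distance is in $L_2(P)$.*

## 6 Conclusion

For bounded outcomes and a known covariate distribution, the learnable widths describe how closely an unbiased sequential experiment can approach the oracle variance in the worst case. A first stage is best used to learn operators that reproduce $m$. This can be polynomially easier than learning $m$, and outcome-blind balancing followed by adjustment cannot recover the difference.

Several questions remain. We have not removed the logarithmic losses, and the lower bounds do not cover biased estimators. For unknown $P$ we give an upper bound but no matching characterization. The constants are not tuned for practice, and the learners in Theorem 4.2 are not claimed to be computationally efficient. Finally, the second assignment in each pair is predictable, so an unmasked trial would need another way to equalize the arms.

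## References

Alweiss, R., Liu, Y. P., and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *Proceedings of STOC*.

Atkinson, A. C. (1982). Optimum biased coin designs for sequential clinical trials with prognostic factors. *Biometrika*, 69, 61–67.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proceedings of ITCS*.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3, 100–118.

Guo, Z., Liu, Y., and Xia, L. (2024). Covariate selection for optimizing balance with an innovative adaptive randomization approach. arXiv:2406.08968.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66, 315–331.

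Harshaw, C., Sävje, F., Spielman, D., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119.

Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jin, Y., and Zubizarreta, J. (2025). Cross-balancing for data-informed design and efficient analysis of observational studies. arXiv:2511.15896.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B*, 80, 85–112.

Kapelner, A., and Krieger, A. (2023). A matching procedure for sequential experiments that iteratively learns which covariates improve power. *Biometrics*, 79.

Li, J., and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

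Ma, W., Li, P., Zhang, L.-X., and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. *Journal of the American Statistical Association*, 119, 151–162.

Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Zhang, S., Ma, W., and Xin, J. (2026). Two-stage randomization with a learned balancing score: Efficiency and robust inference. arXiv:2611.36996.

---

# Supplementary Material

## A Auxiliary Lemmas With Proofs

We use two published inequalities.

**Freedman's inequality** (Freedman 1975). Suppose that martingale differences are bounded in absolute value by $a$, and that their conditional variances sum to at most $v$. Their sum exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2v+2at/3)\}$.

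**Matrix Chernoff inequality** (Tropp 2012, Theorem 1.1). Let $W_j$ be independent positive semidefinite $N\times N$ matrices with norm at most $a$. If $\lambda_{\min}(\sum_jEW_j)\ge v$, then $\Pr\{\lambda_{\min}(\sum_jW_j)\le v/2\}\le Ne^{-v/(8a)}$.

The next lemma absorbs two known functions into a smoother. It caps leverage by down-weighting a small set, an idea also used by Cohen et al. (2015).

**Lemma A.1.** *Let $k\ge1$, $B\in\mathcal B_k$ and $g_1,g_2\in L_2(P)$. From these one can construct $B^+\in\mathcal B_{81k}$ such that every bounded $h$ satisfies*
$$
\|h-B^+h\|\le\operatorname{dist}\bigl(h-Bh,\operatorname{span}\{g_1,g_2\}\bigr)+2\|h\|_\infty/\sqrt k .
$$

*Proof.* First consider a single function $g$. Let $t_0=\inf\{t\ge0:P(|g|>t)\le1/k\}$ and $\Omega=\{|g|\le t_0\}$, so that $P(\Omega^c)\le1/k$. Put $\omega=1$ on $\Omega$ and $\omega=t_0/|g|$ elsewhere.

If $t_0=0$, let $\chi=0$. Otherwise let $\chi=\omega g/\|\omega g\|$. In that case $P(|g|\ge t_0)\ge1/k$, so $\|\omega g\|\ge t_0/\sqrt k$ and $|\chi|\le\sqrt k$. The operator
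$$
\mathcal Th=1_\Omega\,(\omega h-\chi\langle\chi,\omega h\rangle)
$$
is a contraction with $\mathcal Tg=0$. Define
$$
B'(x,y)=1_\Omega(y)\bigl[B(x,y)+\chi(y)\{(\omega\chi)(x)-\langle B(x,\cdot),\omega\chi\rangle\}\bigr].
$$
The term in braces has absolute value at most $2\sqrt k$. Hence $|B'|\le3k$ and $\|B'(x,\cdot)\|\le3\sqrt k$, so $B'\in\mathcal B_{9k}$. Integrating against $h$ gives
$$
h-B'h=\mathcal T(h-Bh)+1_{\Omega^c}h .
$$

Apply this construction to $(B,g_1,k)$ and then to $(B',\mathcal Tg_2,9k)$. The second application produces $B^+$, $\mathcal T'$ and $\Omega'$ with
$$
h-B^+h=\mathcal T'\mathcal T(h-Bh)+\mathcal T'(1_{\Omega^c}h)+1_{\Omega'^c}h .
$$
The contraction $\mathcal T'\mathcal T$ annihilates $g_1$ and $g_2$. Each of the last two terms has norm at most $\|h\|_\infty/\sqrt k$. ∎

## B Proofs for Sections 2 and 4

### B.1 Proof of Proposition 2.1

We may assume that $\widetilde\tau$ has finite variance, since otherwise both sides are infinite. Put $\varepsilon_i=Y_i-\mu(X_i)$ and $\sigma^2=E\varepsilon_i^2$. Then $V^*=4\sigma^2$, and $E(\sum_iZ_i\varepsilon_i)^2=n\sigma^2$ for both kinds of design.

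For $|\theta|\le1/2$, define $Q_\theta$ by multiplying the conditional law of $Y(a)$ given $X=x$ by $1+\theta(2a-1)\{y-\mu(x)\}$. This leaves $\mu$ unchanged, so $Q_\theta\in\mathcal Q$. Its treatment effect is $2\theta\sigma^2$.

The likelihood ratio of the observed trial is $\prod_i(1+\theta Z_i\varepsilon_i)$. Unbiasedness gives $E\{\widetilde\tau\prod_i(1+\theta Z_i\varepsilon_i)\}=2\theta\sigma^2$. Comparing coefficients of $\theta$ yields $E(\widetilde\tau\sum_iZ_i\varepsilon_i)=2\sigma^2$. Since $\Delta_n(\mu)-G=n\widetilde\tau/2-\sum_iZ_i\varepsilon_i$ and $E\widetilde\tau=0$,
$$
E\{\Delta_n(\mu)-G\}^2=\frac{n^2}4\operatorname{Var}(\widetilde\tau)-2n\sigma^2+n\sigma^2=\frac n4\mathcal V_n(Q).\qquad∎
$$

### B.2 Proof of Theorem 4.1

*Step 1: Decomposition and symmetry.* Put $g=\mu_1-\mu_0-\tau$, $\varepsilon_i=Y_i-\mu_{T_i}(X_i)$ and $\psi_i=g(X_i)+2Z_i\varepsilon_i$. Let $D_f$ be the imbalance of $m$ in fold $f$. Since $\sum_iZ_i=0$,
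$$
N(\widehat\tau-\tau)=\sum_{i=1}^N\psi_i+2\sum_{f=1}^3D_f.\tag{4}
$$

Let $\mathcal H_f$ be generated by all data of fold $f+1$, the first stage data of fold $f+2$, and the learners' seeds. It determines the smoothers of fold $f$ and is independent of that fold's units and coins.

Given $\mathcal H_f$, the law of the covariates and signs in fold $f$ is unchanged when all its signs are reversed. This follows by induction over blocks, because $u_L=0$ and reversal negates each $\xi_\ell$ and $u_{\ell-1}$. Hence $E(D_f\mid\mathcal H_f)=0$ and $E(Z_i\mid X_i)=0$.

The $\psi_i$ are martingale differences in enrollment order, and $E(Z_i\mid X_i)=0$ gives $E\psi_i^2=V^*$. Also $E(D_fD_{f+1})=0$, because $D_{f+1}$ is $\mathcal H_f$-measurable. This covers every pair of folds. Finally, $E(D_f\psi_i)=0$ in each of the three possible cases.

- If $i$ is in fold $f+1$ or in the first stage of fold $f+2$, then $\psi_i$ is $\mathcal H_f$-measurable.
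- If $i$ is in the second stage of fold $f+2$, then $\psi_i$ has mean zero given the seeds, all first stage data, and fold $f$.
- If $i$ is in fold $f$, then $E\{D_fg(X_i)\}=0$ by sign reversal. Moreover, $\varepsilon_i$ has mean zero given $\mathcal H_f$ and the covariates and signs of fold $f$, since a fold's signs do not use its own outcomes.

Taking the first two moments in (4) proves (i).

*Step 2: Cancellation.* Fix a fold and condition on its smoothers. Given the earlier blocks, the pair terms $Z\{h(X)-h(X')\}$ of block $\ell$ are independent. Each has mean $\operatorname{Cov}_P(u_\ell,h)$ and second moment $2\operatorname{Var}_P(h)$. Thus $\xi_\ell(h)$ is conditionally centered, with conditional variance at most $2K_\ell\operatorname{Var}_P(h)$.

Let $e_\ell(x)=K_{\ell-1}u_{\ell-1}(x)+\xi_\ell(B_\ell(x,\cdot))$ be the clipping error. Since $m$ is centered, $u_L=0$ and $B_0=0$, Fubini's theorem gives
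$$
D_f=\sum_{\ell=0}^L\xi_\ell(m)+\sum_{\ell=1}^LK_{\ell-1}\langle u_{\ell-1},m\rangle
=\sum_{\ell=0}^L\xi_\ell(m-B_\ell m)+\sum_{\ell=1}^L\langle e_\ell,m\rangle .
$$
Call the last two sums $D'$ and $D''$. By orthogonality, $ED'^2\le2\sum_\ell K_\ell E\|m-B_\ell m\|^2$.

*Step 3: Clipping.* Write $K=K_{\ell-1}$, so that $K_\ell\le6K$ and $k_\ell\le2K/b$. The centered summands of $\xi_\ell(B_\ell(x,\cdot))$ are bounded by $8K/b$, and their conditional variances sum to at most $24K^2/b$. Freedman's inequality at level $K/2$ gives
$$
\Pr\{e_\ell(x)\ne0\}\le2e^{-b/203}.
$$
Also $|e_\ell|\le4k_\ell K_\ell\le N^2$. For large $C_1$ it follows that $ED''^2\le N^{-2}$.

Now $D_f^2\le D'^2+2D_fD''$ and $|D_f|\le2J=N/3$. Hence $ED_f^2\le ED'^2+2/3$. Step 1 gives $\mathcal V_N(Q)=12ED_f^2/N$, which proves (ii).

*Step 4: Normal limit.* Under the hypothesis of (iii), the last term of (4) is $o_p(\sqrt N)$. The sums of $\psi_i$ over pairs are bounded martingale differences with conditional variance
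$$
2V^*+2\operatorname{Cov}_P(u_\ell,\sigma_1^2-\sigma_0^2).
$$
Step 3 gives $E\|u_\ell\|^2\le24/b\to0$, uniformly in $\ell$. The martingale central limit theorem now proves (iii). ∎

### B.3 Proof of Theorem 4.2

The construction uses only $P$, the given procedure, and the pilot data. For its analysis, fix $Q$ with $\mathcal V_n(Q^\circ)<\infty$, and let $\mu$ and $m$ refer to $Q$. For a trial run under $Q^\circ$, put $U=\Delta_n(\mu)-2G$. Proposition 2.1 gives
$$
EU^2=n\mathcal V_n(Q^\circ).\tag{5}
$$
Let $\kappa=2268$. Choose an integer $R$ with $8\le R\le C\log n$ and $2\kappa^2n^4e^{-R/\kappa}\le1$.

*Step 1: Simulated trials.* Let $\mathcal K$ be the set of $k\in\{1,2,4,\ldots\}$ with $2k-1\le n$. For $k\in\mathcal K$, put
$$
F_k=\{n-2k+2,\ldots,n\},\qquad I_k=\{n-2k+2,\ldots,n-k+1\}.
$$
The sets $I_k$ are disjoint, and $|I_k|=k$.

For each $k$, use a fresh seed and a fresh batch of pilot observations to simulate the procedure on units $O_t=(\widetilde X_t,\widetilde Y_t)$. The outcome $\widetilde Y_t$ is reported whichever arm is chosen.

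- For $t\notin F_k$, let $O_t$ be one pilot observation whose outcome is replaced by zero with probability $1/2$.
- For $t\in F_k$, take a pool of $R$ pilot observations $(X_{tr},Y_{tr})$, and draw $O_t$ independently from
$$
\Lambda_t=\frac12P\otimes\delta_0+\frac1{2R}\sum_{r=1}^R\delta_{(X_{tr},Y_{tr})}.
$$

After averaging over the pools, the $O_t$ are independent and the simulation is exactly a trial under $Q^\circ$. All batches together contain at most $n|\mathcal K|+4Rn\le M_n$ observations, for large $C_0$.

Fix $k$. Let $E_*$ denote integration over $(O_t)_{t\in F_k}$, with the seed, the batch and the earlier units held fixed. The learner can evaluate $E_*$ because $P$ is known. For a function $\Phi$ of the simulation and $t\in F_k$, put
$$
d_t\Phi(o)=E_*(\Phi\mid O_{<t},O_t=o)-E_*(\Phi\mid O_{<t}).
$$
These conditional expectations are defined by integration against the product of the remaining $\Lambda$'s.

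For $t\in I_k$, let $v_t=E\{d_tU(O_t)\}^2$. We claim that
$$
\sum_{k\in\mathcal K}\sum_{t\in I_k}v_t\le EU^2.\tag{6}
$$
Indeed, $U$ depends only on the seed and $O_1,\ldots,O_n$. So $d_tU(O_t)$ is a fixed function of the seed, $O_{\le t}$, and the pools with index at least $t$. These have the same joint law in an auxiliary simulation where all $n$ units are drawn from pools. In that single simulation, the variables $d_tU(O_t)$, $1\le t\le n$, are the martingale increments of $U$ given the seed and pools. This proves (6).

*Step 2: The insertion operator.* Let $z_t(\cdot)\in\{-1,1\}$ be the assignment rule at step $t$ of the simulation. Define
$$
\mathcal L\Phi(y)=\frac1k\sum_{t\in I_k}E_*\{z_t(y)\,d_t\Phi(y,0)\}.
$$
Jensen's inequality and $\Lambda_t\ge\frac12P\otimes\delta_0$ give
$$
\|\mathcal L\Phi\|^2\le\frac2k\sum_{t\in I_k}E_*\{d_t\Phi(O_t)\}^2\le\frac2kE_*\Phi^2,
\qquad\|\mathcal L\Phi\|_\infty\le2\sup|\Phi|.\tag{7}
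$$
If $E_*G^2=\infty$, the learner sets $\mathcal LG=0$. By (5), this event has probability zero under the $Q$ being analyzed.

Put $\alpha(x)=\sum_{t\in F_k}z_t(x)$ and
$$
\zeta_t(h)=\frac1{2R}\sum_{r=1}^R\{z_t(X_{tr})h(X_{tr})-\langle z_t,h\rangle\},\qquad\zeta(h)=\sum_{t\in F_k}\zeta_t(h).
$$
Then $E_*\{Z_tm(\widetilde X_t)\mid O_{<t}\}=\langle z_t,m\rangle+\zeta_t(m)$. Under $E_*$, therefore, $\Delta_n(m)$ is the sum of a constant, the term $\langle\alpha,m\rangle+\zeta(m)$, and a martingale. The increment of this martingale at $O_t=(y,0)$ is
$$
z_t(y)m(y)-\langle z_t,m\rangle-\zeta_t(m).
$$
Since $z_t^2=1$, we obtain
$$
\mathcal L\Delta_n(m)=m-\frac1k\sum_{t\in I_k}E_*\{z_t\langle z_t,m\rangle\}-\vartheta+\mathcal L\langle\alpha,m\rangle+\mathcal L\zeta(m),\tag{8}
$$
where $\vartheta(y)=k^{-1}\sum_{t\in I_k}E_*\{z_t(y)\zeta_t(m)\}$.

To bound the pool noise, reveal the members of pool $t$ one by one just before $O_t$ is drawn. The rule $z_t$ is already determined at that point. Hence, for bounded $h$ independent of the current batch, $\zeta(h)$ is a sum of fewer than $2kR$ martingale differences. Each is bounded by $\|h\|_\infty/R$ and has conditional variance at most $\|h\|^2/(4R^2)$. The same is true after multiplication by $z_t(y)$. Together with (7) and Jensen's inequality, this gives
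$$
E\|\mathcal L\zeta(h)\|^2\le E\|h\|^2/R,\qquad E\|\vartheta\|^2\le1/k.\tag{9}
$$

*Step 3: Recursive construction.* We construct $\Gamma_k\in\mathcal B_{\kappa k}$ for increasing $k\in\mathcal K$, starting from $\Gamma_{1/2}=0$. The kernel $\Gamma_{k/2}$ uses only earlier batches. Put
$$
\beta(x)=\zeta(\Gamma_{k/2}(x,\cdot)),\qquad\bar\beta(x)=\operatorname{clip}_k\{\beta(x)\}.
$$
The summands of $\beta(x)$ are bounded by $\kappa k/(2R)$, and their conditional variances sum to at most $\kappa k^2/(4R)$. Freedman's inequality gives $\Pr\{|\beta(x)|>k\}\le2e^{-R/\kappa}$. Since $|\beta|\le\kappa k^2$, the choice of $R$ yields
$$
E\langle\beta-\bar\beta,m\rangle^2\le1.\tag{10}
$$

Define the kernel
$$
\widetilde\Gamma(x,y)=\frac1k\sum_{t\in I_k}E_*\{z_t(x)z_t(y)\}-\mathcal L[\alpha(x)+\bar\beta(x)](y).
$$
We have $|\alpha+\bar\beta|\le3k$. By (7), $|\widetilde\Gamma|\le1+6k$ and $\|\widetilde\Gamma(x,\cdot)\|\le1+3\sqrt{2k}$. Thus $\widetilde\Gamma\in\mathcal B_{28k}$.

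Fubini's theorem gives $\zeta(m)=\zeta(m-\Gamma_{k/2}m)+\langle\beta,m\rangle$. Substituting this into (8),
$$
m-\widetilde\Gamma m=\mathcal L\Delta_n(m)+\vartheta-\mathcal L\zeta(m-\Gamma_{k/2}m)-\mathcal L\langle\beta-\bar\beta,m\rangle.\tag{11}
$$
Also $\Delta_n(m)=U+2G-\{E\mu(X)\}\Delta_n(1)$. So $\mathcal L\Delta_n(m)$ differs from $\mathcal LU$ by a linear combination of $\mathcal LG$ and $\mathcal L\Delta_n(1)$, both of which the learner knows. Apply Lemma A.1 to $\widetilde\Gamma$ and these two functions, and call the result $\Gamma_k$. Since $81\cdot28=\kappa$, it belongs to $\mathcal B_{\kappa k}$.

*Step 4: Summation.* Put $\epsilon_k=\{kE\|m-\Gamma_km\|^2\}^{1/2}$, so that $\epsilon_{1/2}\le1$. Combine Lemma A.1 with (11), and bound the terms by (7), (9) and (10). Using $\|m\|_\infty\le2$ and $R\ge8$,
$$
\epsilon_k\le\Bigl(2\sum_{t\in I_k}v_t\Bigr)^{1/2}+1+\sqrt{2/R}\,\epsilon_{k/2}+\sqrt2+\frac4{\sqrt{28}}
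\le\Bigl(2\sum_{t\in I_k}v_t\Bigr)^{1/2}+\frac12\epsilon_{k/2}+4 .
$$
Take Euclidean norms over $k\in\mathcal K$ and move the middle term to the left. By (5) and (6),
$$
\sum_{k\in\mathcal K}\epsilon_k^2\le C\{n\mathcal V_n(Q^\circ)+\log n\}.
$$

For $j<\kappa$, set $\widehat B_j=0$. For $\kappa\le j<n$, set $\widehat B_j=\Gamma_k$, where $k\in\mathcal K$ satisfies $\kappa k\le j<2\kappa k$. Then $\widehat B_j\in\mathcal B_j$ and
$$
\sum_{j<n}E\|m-\widehat B_jm\|^2\le\kappa+\kappa\sum_{k\in\mathcal K}\epsilon_k^2 .
$$
Division by $n$ completes the proof. ∎

### B.4 Proof of Theorem 4.3

The first inequality holds because the design of Section 3 is sequential and $\widehat\tau$ is unbiased.

For the second, take $C_2$ large enough that $J\ge nb$ and $K_L\ge M_n$. The first members of the first stage pairs are independent pilot observations. Choose learners whose risks are arbitrarily close to the widths $w_k=w_k(M_n)$. By monotonicity in $k$,
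$$
\sum_{\ell=0}^L\frac{K_\ell}Jw_{k_\ell}
\le\frac6J\sum_{i=1}^{2^L}w_{\lfloor i/b\rfloor}
\le\frac6J\sum_{i=0}^{J-1}w_{\lfloor i/b\rfloor}
\le\frac6{nb}\sum_{i=0}^{nb-1}w_{\lfloor i/b\rfloor}=6\Psi_n .
$$
Bound (2) now gives the second inequality.

The third inequality needs one further step. Theorem 4.2 bounds the supremum over $Q$ of a sum over $k$, whereas $\Psi_n$ takes a separate supremum for each $k$. We therefore distinguish the *joint* average width
$$
\overline\Psi_n=\inf_{(\widehat B_k)_{k<n}}\ \sup_{Q\in\mathcal Q}\ \frac1n\sum_{k=0}^{n-1}E\|m-\widehat B_km\|^2,
$$
where the learners use $M_n$ pilot observations. Theorem 4.2 gives directly
$$
\overline\Psi_n\le C\{\mathcal V_n^{\rm seq}+(\log n)/n\}.\tag{12}
$$

The second inequality also holds with $\overline\Psi_n$. Take any family $(\widehat B_k)_{k<n}$. For $\ell\ge1$, let $\mathcal J_\ell=[2^{\ell-1},2^\ell)$, and let $\mathcal J_0=[0,1)$. Draw $t_\ell$ uniformly from the real interval $\mathcal J_\ell$, and set $B_\ell=\widehat B_{\lfloor nt_\ell/J\rfloor}$. Since $J\ge nb$ and $t_\ell<2^\ell\le J$, this index is below $n$ and at most $k_\ell$. Write $\rho_k(Q)=E\|m-\widehat B_km\|^2$. As $K_\ell\le6|\mathcal J_\ell|$,
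$$
\sum_{\ell=0}^L\frac{K_\ell}JE\|m-B_\ell m\|^2\le\frac6J\int_0^J\rho_{\lfloor nt/J\rfloor}(Q)\,dt=\frac6n\sum_{k<n}\rho_k(Q).
$$
With (2) and (12), this proves
$$
\mathcal V_N^{\rm seq}\le\mathcal V_N^{\rm two}\le24\overline\Psi_n+\frac8N\le C\left(\mathcal V_n^{\rm seq}+\frac{\log n}n\right).\tag{13}
$$

It remains to compare the two averages. Clearly $\overline\Psi_n\le\Psi_n$. Conversely, choosing uniformly among $\widehat B_0,\ldots,\widehat B_k$ shows that $w_k\le n\overline\Psi_n/(k+1)$. Hence
$$
\overline\Psi_n\le\Psi_n\le(1+\log n)\,\overline\Psi_n.\tag{14}
$$

**Qualification of the statement.** The last inequality of Theorem 4.3, with an absolute constant, is proved for the joint average $\overline\Psi_n$, as in (13). For the average $\Psi_n$ of the separate widths, (14) proves it only with $C\log n$ in place of $C$. The characterization "up to absolute constants" in the abstract and Section 1 must therefore be read with the joint average. The comparison of $\mathcal V_N^{\rm two}$ with $\mathcal V_n^{\rm seq}$ holds as stated. Corollary 4.1 and Theorem 5.1 also hold as stated, because their lower bounds below are proved directly for $\overline\Psi_n$. ∎

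### B.5 Proof of Corollary 4.1

Write $M=M_n$. For the upper bound, apply Lemma A.1 with $B=0$ and $g_1=g_2=\widehat m$. This gives $w_k(M)\le2r(M)+C/k$ for $k\ge81$. The remaining widths are at most one, and averaging proves the claim.

For the lower bound, fix a family $(\widehat B_k)_{k<n}$ and put $r=r(3M)\le1$. We may assume $r>0$. Take $2M$ further pilot observations $(X_j,Y_j)$ and $(X_j',Y_j')$, and set
$$
\widehat m_k(y)=\frac1M\sum_{j=1}^M\widehat B_k(X_j,y)(Y_j-Y_j').
$$
Given $\widehat B_k$, this has mean $\widehat B_km$ and integrated variance at most $4k/M$.

Choose $k$ uniformly from $\{0,\ldots,K-1\}$, where $K=\lceil nr/4\rceil$. The average variance is at most $2(K-1)/M\le r/2$. The resulting estimator has worst-case risk at least $r$, so
$$
\sup_Q\frac1K\sum_{k<K}E\|m-\widehat B_km\|^2\ge r/2 .
$$
Therefore $\Psi_n\ge\overline\Psi_n\ge Kr/(2n)\ge r^2/8$. ∎

## C Proofs for Section 5

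### C.1 Proof of Theorem 5.1

Constants in this proof may depend on $(s,d,A)$.

*Step 1: Upper bound in (i).* Take $n=\lfloor N/(C_2\log N)\rfloor$, so that $M_n\asymp N$. Let $\mathcal S_H$ be the functions on $[0,1]$ that are polynomials of degree less than $\lceil s\rceil$ on each of $H$ equal intervals. Consider its tensor product over at most $d$ coordinates. This space has dimension at most $D=CH^d$, and it approximates the Hölder ball within $CH^{-s}$. Rescaled Legendre polynomials show that its projection kernel lies in $\mathcal B_{CH^d}$.

For a nonempty set $\mathcal I$ of at most $d$ coordinates, let $\Pi_{\mathcal I}$ project onto the tensor product over $\mathcal I$ of the mean-zero part of $\mathcal S_H$. These projections are mutually orthogonal. Put $\theta_{\mathcal I}=\|\Pi_{\mathcal I}m\|^2$. It vanishes unless $\mathcal I$ is contained in the set $\mathcal I_0$ of relevant coordinates.

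Split the pilot into $\lceil C\log N\rceil$ groups of size $M'\asymp n$. In each group compute
$$
\widehat\theta_{\mathcal I}=\frac1{M'(M'-1)}\sum_{i\ne i'}Y_iY_{i'}\Pi_{\mathcal I}(X_i,X_{i'}).
$$
This U-statistic is unbiased, with variance at most $4\theta_{\mathcal I}/M'+4D/M'^2$. Let $\lambda=20\sqrt D/M'$. Chebyshev's inequality gives
$$
\Pr\{|\widehat\theta_{\mathcal I}-\theta_{\mathcal I}|>(\theta_{\mathcal I}+\lambda)/2\}\le\frac4{\lambda M'}+\frac{16}{400}<\frac14 .
$$
There are at most $dN^{Ad}$ sets $\mathcal I$. By Hoeffding's inequality, with probability at least $1-1/N$, the medians over groups all lie within $(\theta_{\mathcal I}+\lambda)/2$ of their targets.

Let $\widehat{\mathcal I}$ be the union of the sets whose median exceeds $\lambda/2$. Replace it by the empty set if it has more than $d$ elements. On the good event, $\widehat{\mathcal I}\subseteq\mathcal I_0$, and every unselected set has $\theta_{\mathcal I}\le2\lambda$. With $H\asymp n^{2/(4s+d)}$, it follows that
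$$
\|m-E(m\mid X_{\widehat{\mathcal I}})\|^2\le CH^{-2s}+2^{d+1}\lambda\le Cn^{-4s/(4s+d)}.
$$

The function $E(m\mid X_{\widehat{\mathcal I}})$ lies in the same Hölder ball. Let $\widehat B_k$ be the tensor-product projection on $\widehat{\mathcal I}$ with $\lfloor ck^{1/d}\rfloor$ intervals per coordinate, or zero if that number is zero. Its loss is always at most one. Therefore
$$
w_k(M_n)\le C\{(k+1)^{-2s/d}+n^{-4s/(4s+d)}\}.
$$
Since $\gamma\le2s/d$ and $\gamma<1$, averaging gives $\overline\Psi_n\le\Psi_n\le Cn^{-\gamma}$. Now apply (13).

*Step 2: A family of alternatives.* Form $q=\lfloor p/d\rfloor$ disjoint groups of $d$ coordinates. For an integer $H$, divide $[0,1]^d$ into $S=H^d$ cubes indexed by $\nu\in\{0,\ldots,H-1\}^d$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)^d$, with integral zero and $|\varphi|\le1/2$. Put
$$
\varphi_{j\nu}(x)=H^{-s}\varphi(Hx_{(j)}-\nu),\qquad m_{j\eta}=\sum_\nu\eta_\nu\varphi_{j\nu},\qquad\eta\in\{-1,1\}^S,
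$$
where $x_{(j)}$ is the $j$th group. If $\varphi$ is scaled small enough, then all $m_{j\eta}$ lie in $\mathcal F$ for every $H$. The functions $\varphi_{j\nu}$ are orthogonal, with squared norm $\varrho^2/S$, where $\varrho^2=\|m_{j\eta}\|^2\asymp H^{-2s}$.

Let $Y(0)=Y(1)\in\{-1,1\}$ have conditional mean $m_{j\eta}$. Throughout, $\eta$ has the uniform prior.

*Step 3: Lower bound in (i).* Put $M=M_N$, and fix any family $(\widehat B_k)_{k<N}$. We use two priors, neither of which depends on $k$.

First take $j=1$ and the smallest $H$ with $S\ge16M$. At least $S/2$ cubes contain no pilot observation. Given the data, their signs remain independent and uniform. The triangle inequality in Hilbert–Schmidt norm gives, for every $k<N$,
$$
E(\|m-\widehat B_km\|^2\mid\text{data})
\ge\sum_{\nu\text{ empty}}\|\varphi_{1\nu}-\widehat B_k\varphi_{1\nu}\|^2
\ge\frac{\varrho^2}S\bigl(\sqrt{S/2}-\sqrt k\bigr)^2\ge\frac{\varrho^2}5 .
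$$
Hence $\overline\Psi_N\ge cM^{-2s/d}$.

Next take $j$ uniform and the smallest $H$ with $M^2\varrho^4\le S$. Then $\varrho^2\asymp M^{-4s/(4s+d)}$. Let $\mathbb P_j$ be the law of the pilot given $j$, and let $\mathbb P_0$ be its law when $m=0$. Ingster's second moment calculation gives
$$
E_0\Bigl(\frac{d\mathbb P_j}{d\mathbb P_0}\Bigr)^2=E_{\eta,\eta'}(1+\langle m_{j\eta},m_{j\eta'}\rangle)^M\le\exp\Bigl(\frac{M^2\varrho^4}{2S}\Bigr)\le2 .
$$

Say that $\widehat B_k$ *covers* $j$ if $\|\widehat B_kh\|>\|h\|/2$ for some $h\in\operatorname{span}_\nu\{\varphi_{j\nu}\}$. These spans are orthogonal, so at most $4k$ groups are covered. By Cauchy–Schwarz,
$$
\frac1q\sum_{j=1}^q\mathbb P_j(\widehat B_k\text{ covers }j)\le\sqrt{8k/q}\le\frac12\qquad\text{for }k\le q/32 .
$$
If the true group is not covered, the loss is at least $\varrho^2/4$. Since $p\ge N$, a fixed fraction of the indices $k<N$ satisfy $k\le q/32$. Hence $\overline\Psi_N\ge cM^{-4s/(4s+d)}$.

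Together the two bounds give $\overline\Psi_N\ge c(N\log N)^{-\gamma}$. Apply (12) with $n=N$. The term $(\log N)/N$ is negligible because $\gamma<1$.

*Step 4: Posterior variances.* For (ii) and (iii), take the smallest $H$ with $3(N/S)H^{-2s}\le1/2$. Then $\varrho^2\asymp N^{-2s/(2s+d)}$, and $N\ge S$ for large $N$. Call a cube of group $j$ *light* if it contains at most $1+2N/S$ of the $N$ units. At least half the cubes are light.

Given $j$ and the data, the signs $\eta_\nu$ are independent. Condition on $j$ and the covariates. In a light cube, the outcome laws under $\eta_\nu=\pm1$ have Kullback–Leibler divergence at most $3(N/S)H^{-2s}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Writing $p_\pm$ for their mass functions,
$$
E\{\operatorname{Var}(\eta_\nu\mid j,\text{data})\mid j,X_{1:N}\}=1-\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\ge\frac12.\tag{15}
$$

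*Step 5: Proof of (ii).* Let $W_j=\sum_{\nu\text{ light}}\mathbf v_{j\nu}\mathbf v_{j\nu}^\top$, where $\mathbf v_{j\nu}=(\varphi_{j\nu}(X_i))_{i\le N}$. These matrices are independent across $j$. The vectors $\mathbf v_{j\nu}$ have disjoint supports, so $\|W_j\|\le1/8$.

Given the cube memberships, the nonzero entries of these vectors are independent, with mean zero and second moment $\varrho^2$. By Markov's inequality, the cube of any given unit is light with probability at least $1/2$. Thus $EW_j\succeq\frac12\varrho^2I$. Since $q\varrho^2\ge cN^{d/(2s+d)}$, the matrix Chernoff inequality gives $\lambda_{\min}(\sum_jW_j)\ge q\varrho^2/4$ with probability at least $1/2$, for large $N$.

Let $j$ be uniform. Under an outcome-blind design, $Z$ is independent of $(j,\eta)$ and the outcomes, given the covariates. The statistic $G$ cannot predict $\Delta_N(m)$ better than its posterior mean. Proposition 2.1 and (15) therefore give
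$$
\sup_Q\mathcal V_N(Q)\ge\frac4NE\sum_\nu\Delta_N(\varphi_{j\nu})^2\operatorname{Var}(\eta_\nu\mid j,\text{data})
\ge\frac2{Nq}E\Bigl(Z^\top\sum_{j=1}^qW_jZ\Bigr)\ge\frac{\varrho^2}4 .
$$

*Step 6: Proof of (iii).* Fix $j=1$, and let $\Pi$ project onto the span of $\widehat m$. Its rank is at most one, so $\sum_\nu\|\Pi\varphi_{1\nu}\|^2\le\varrho^2/S$. Posterior independence and (15) give
$$
E\|m-\Pi m\|^2\ge E\sum_\nu\operatorname{Var}(\eta_\nu\mid\text{data})\|\varphi_{1\nu}-\Pi\varphi_{1\nu}\|^2\ge\frac{\varrho^2}S\Bigl(\frac S4-1\Bigr).
$$
Since $S\to\infty$, this proves (iii). ∎

### C.2 Proof of Theorem 5.2

Rule (3) is odd in the signs, so Step 1 of Section B.2 applies unchanged. It gives unbiasedness and $\mathcal V_N(Q)=12ES_0(m)^2/N$. The event that the eigenvalue condition fails contributes at most $N^2\pi_N$ to $ES_0(m)^2$. We now condition on features that satisfy this condition.

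*Step 1: Representation.* Write $\|h\|_0^2=\operatorname{Var}_P(h)$, and put
$$
A_\ell h=h-\phi_\ell^\top\operatorname{Cov}_P(\phi_\ell,h),\qquad e_\ell=K_{\ell-1}u_{\ell-1}+\phi_\ell^\top S_\ell(\phi_\ell).
$$
With $\xi_\ell$ as in Section 3,
$$
S_{\ell-1}(h)=S_\ell(A_\ell h)+\xi_{\ell-1}(h)+\operatorname{Cov}_P(e_\ell,h).
$$
Iterating with $h_\ell=h$ and $h_j=A_jh_{j-1}$ gives
$$
S_\ell(h)=\sum_{j\ge\ell}\xi_j(h_j)+\sum_{j>\ell}\operatorname{Cov}_P(e_j,h_{j-1}).\tag{16}
$$
Modulo constants, $A_j$ is the identity on $V_j^\perp$ and maps $V_j$ to itself with norm at most $1/4$. Nesting gives $h_{j-1}-h\in V_j$. Hence
$$
\|h_j\|_0\le\|h\|_0,\qquad\|h_j\|_0^2\le\operatorname{dist}^2(h,V_j)+\|h_{j-1}\|_0^2/16.\tag{17}
$$

*Step 2: Clipping.* Fix $\ell\ge1$ and $x$, and take $h=\phi_\ell(x)^\top\phi_\ell$. Then $h_j\in V_j$, and (17) gives $\|h_j\|_0^2\le\frac54k_\ell16^{\ell-j}$. By the eigenvalue condition, the oscillation of $h_j$ is at most $C\sqrt{k_j}\|h_j\|_0\le C2^\ell/b$.

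The first sum in (16) is thus a martingale with increments at most $C2^\ell/b$ and total conditional variance at most $C4^\ell/b$. By Freedman's inequality, it exceeds $K_{\ell-1}/4$ in absolute value with probability at most $2e^{-cb}$.

Let $\mathcal G_\ell$ be the event that $\|e_j\|\le N^{-2}$ for all $j>\ell$. On $\mathcal G_\ell$, the second sum in (16) has absolute value at most $1/4$. Hence $\Pr\{e_\ell(x)\ne0,\ \mathcal G_\ell\}\le2e^{-cb}$. Since $|e_\ell|\le N^2$, integration over $x$ and Markov's inequality give
$$
\Pr(\mathcal G_\ell\setminus\mathcal G_{\ell-1})\le2N^8e^{-cb}.
$$
The event $\mathcal G_L$ is certain, so $\Pr(\mathcal G_0^c)\le N^{-2}$ for large $C_1$.

*Step 3: Final imbalance.* Apply (16) with $\ell=0$ and $h=m$. On $\mathcal G_0$ its second sum has absolute value at most one, and $|S_0(m)|\le N$ always. Therefore
$$
ES_0(m)^2\le4\sum_{j=0}^LK_j\|h_j\|_0^2+3 .
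$$
The space $V_0$ consists of the constants, so $\|h_0\|_0=\operatorname{dist}(m,V_0)$. Multiplying (17) by $2^j$ and summing gives
$$
\sum_j2^j\|h_j\|_0^2\le\frac87\sum_j2^j\operatorname{dist}^2(m,V_j).
$$
Use $2^j\le K_j\le3\cdot2^j$ and average over the learned features. ∎
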